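# Exact learning of nonnegative combinations of monotone terms by the naive algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Nakamura and Abe that a nonnegative linear combination of $s$ monotone terms in $n$ variables can be identified with at most $(n-\lfloor\log s\rfloor+1)s$ function value queries in time $O(ns^2)$. Their proof introduces a recursive procedure to improve on the $ns+1$ queries of a naive algorithm, which extracts one minimal term at a time. We show that the naive algorithm itself attains their bound if it never asks the same question twice. The reason is that the $i$th question asked on the way to a term depends only on the first $i-1$ bits of that term. The same observation yields their bound for the inductive-read-$k$ subclass.

## 1. Introduction

This paper concerns the problem of recovering a weighted sum of monotone terms from its values at Boolean assignments chosen by the learner. The main theorem of Nakamura and Abe [5, Theorem 3.1] treats nonnegative weights. It states that $(n-\lfloor\log s\rfloor+1)s$ queries and time $O(ns^2)$ suffice, where $n$ is the number of variables and $s$ is the number of terms. The learner is not told $s$.

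There is an easy way to obtain the weaker bound $ns+1$: find a minimal term by switching variables off one at a time, subtract it, and repeat. The search for a minimal term comes from the learning of monotone DNF [1, 6]. Its use for weighted sums is the 'naive' algorithm of [5], recently restated by Gao and Gao [4, Section 5]. The proofs of the sharper bound known to us [5, 7] proceed differently, as do the related results in [2, 3]. They divide the unknown terms into classes, split the classes repeatedly, and verify that the total weight of every class is computed correctly.

Our observation is that the classes and their weights can be dispensed with. The naive algorithm exceeds the sharper bound only because it repeats queries, and its distinct queries can be read off from the terms of the target. Section 3.1 proves the full theorem in this way, including the running time, without using any outside result. Section 3.2 applies the same count to the inductive-read-$k$ subclass. A comparison with the earlier proofs is given in Section 4.

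## 2. Preliminaries

Let $n\ge1$. Both assignments and monotone terms are written as strings in $\{0,1\}^n$, the string $t$ standing for the term $x^t=\prod_{i:t_i=1}x_i$. We write $t\le c$ if $t_i\le c_i$ for all $i$, and $1^m$ for a string of $m$ ones. A linear combination $F=\sum_t a_tx^t$ thus takes the value

$$F(c)=\sum_{t\le c}a_t$$

at the assignment $c$. The *terms of $F$* are the strings $t$ with $a_t\ne0$. If all coefficients are nonnegative, then

$$F(c)>0\iff t\le c\ \text{ for some term } t \text{ of } F. \tag{1}$$

We call $F$ *inductive-read-$k$* if, for each $m$, at most $k$ of its terms have their last 1 in position $m$.

A *function value query* returns $F(c)$ for an assignment $c$ held in the learner's memory. As in the time analysis of [5], a query, an arithmetic operation and a comparison each count as one step. Logarithms are binary.

## 3. Learning with nonnegative coefficients

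### 3.1. *The naive algorithm with stored answers*

Procedure Peel (Fig. 1) is the naive algorithm, with the variables always examined in the same order and with all answers stored. We call one pass through its while-loop a *round*. A round starts from $c=1^n$ and switches off each bit in turn, unless this would make the unexplained part $F-H$ vanish at $c$.

```
procedure Peel return(H)
begin
  H := 0
  while F(1^n) - H(1^n) > 0
    c := 1^n
    for i := 1 to n
      q := c_1 ... c_{i-1} 0 1^{n-i}      (c with bit i switched off)
      if F(q) - H(q) > 0 then c_i := 0
    end for
    H := H + (F(c) - H(c)) x^c
  end while
  return(H)
end
end procedure
[NOTE] A value of F is queried when first needed and looked up thereafter.
```

Fig. 1. Procedure Peel.

If $F=0$, the procedure returns $0$ after one query. All other targets are covered by the following theorem.

**Theorem 3.1** (Bounds of Nakamura and Abe [5]). *Let $F$ have nonnegative coefficients and $s\ge1$ terms. Then Peel returns $F$, makes at most $(n-\lfloor\log s\rfloor+1)s$ function value queries, and can be implemented to run in time $O(ns^2)$.*

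**Proof.** *Correctness.* Suppose that $G=F-H$ is obtained from $F$ by deleting some of its terms, as is true initially. By (1), a round begins if and only if $G\ne0$. The round preserves $G(c)>0$, so at its end some term $t$ of $G$ satisfies $t\le c$. Every such $t$ equals $c$. Otherwise, at the first position $i$ where they differ, we have $t_i=0$ and $c_i=1$. But then $t\le c_1\cdots c_{i-1}01^{n-i}$, so step $i$ would have set $c_i$ to $0$ by (1). Hence $c$ is a term of $G$ with coefficient $G(c)$, and the round deletes exactly this term from $G$. The procedure therefore returns $F$ after $s$ rounds, one for each term.

*Number of queries.* The assignment $c$ is always $1^n$ or a previously tested $q$, so it suffices to count $1^n$ and the distinct tests. In the round that finds $t$, the $i$th test is

$$q=t_1\cdots t_{i-1}\,0\,1^{n-i}. \tag{2}$$

For fixed $i$, there are at most $\min(2^{i-1},s)$ such strings. With $l=\lfloor\log s\rfloor\le n$, the number of queries is thus at most

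$$1+\sum_{i=1}^{l}2^{i-1}+(n-l)s\;=\;2^l+(n-l)s\;\le\;(n-l+1)s.$$

*Running time.* Form $q$ by flipping one bit of $c$ in place, and keep $F(1^n)$ and the current $F(c)$ in two variables. Store the answer to (2) at the node $t_1\cdots t_{i-1}$ of a binary tree whose nodes are created when first visited. A round walks down one path of this tree, so each look-up takes constant time. To evaluate $H$, keep a list of its terms $u$ with $u\le c$, starting each round with all of them. Then $H(c)$ is the total weight of the list, and $H(q)$ is the total weight of the sublist with $u_i=0$. This sublist becomes the new list if $c_i$ is set to $0$. A round therefore takes time $O(ns)$, and there are $s$ rounds. □

For example, let $F=x_3+2x_2x_3+4x_1x_2$. The first round tests $011,001,000$ and finds $x_3$. The second tests $011,001,010$ and finds $2x_2x_3$. The third tests $011,101,110$ and finds $4x_1x_2$. Three of these nine tests are answered from memory.

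### 3.2. *Application to the inductive-read-k subclass*

By (2), the number of queries is at most one more than the number of distinct proper prefixes of the terms, the empty prefix included. A restriction on these prefixes therefore gives a query bound directly. In this way we obtain the general bound of [5, Theorem 3.2].

**Theorem 3.2.** *Let $k\ge1$ and $l=\lfloor\log k\rfloor$. If $F$ is inductive-read-$k$ and has nonnegative coefficients, then Peel, run with the order of the variables reversed, makes at most $\frac12((n-l)(n-l+1)+2)k$ function value queries.*

**Proof.** If $l>n$, there are fewer than $k$ assignments altogether, while the stated bound is at least $k$. So let $l\le n$. After the reversal, at most $k$ terms have their first 1 in any given position.

Consider the prefixes of terms that have a given length $j\ge l$. At most $(j-l)k$ of these prefixes contain a 1 among their first $j-l$ bits, and at most $2^l\le k$ do not. There are also at most $2^l-1\le k-1$ prefixes of length less than $l$. The number of queries is therefore at most

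$$k+\sum_{j=l}^{n-1}(j-l+1)k=\tfrac12\bigl((n-l)(n-l+1)+2\bigr)k.\qquad\square$$

## 4. Remarks

Table 1 lists the closest earlier arguments, with their bounds translated into our notation. We first describe these arguments and then say which parts of our proof come from them.

Table 1. Comparison of reconstruction arguments

| Source | Stated query bound | Basis of the correctness proof |
|---|---|---|
| Naive algorithm [5]; see also [4] | $ns+1$ | A round finds a minimal term |
| Procedure Identify [5] | $(n-\lfloor\log s\rfloor+1)s$ | Invariant of a branching recursion |
| Chakrabarty and Huang [2] | $O(ns)$ | Class weights found by ordered subtraction |
| Wendler et al. [7] | $ns-s\log s+s$ | One linear system for each variable |
| Erginbas et al. [3], degree $d$ | $O(sd\log(n/d))$ | Class weights found in lexicographic order |
| Theorem 3.1 | $(n-\lfloor\log s\rfloor+1)s$ | A round finds a minimal term |

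Procedure Identify distinguishes three outcomes of a test: the residual value vanishes, decreases without vanishing, or stays the same. In the second case it makes two recursive calls, one of which uses the output of the other. Its correctness is shown by induction, carrying a two-part relation among four parameters through a loop and through both calls. In [5] the saving over the naive algorithm is attributed to this three-way distinction. Theorem 3.1 shows that testing for positivity is enough.

Chakrabarty and Huang reconstruct coverage functions, which is essentially the same problem after complementation. They group the terms by prefix and compute the weights of all groups, one level at a time. Wendler et al. develop this approach through Fourier transforms of restrictions and a sampling theorem that makes their linear systems invertible. They reach the bound in the table, and time $O(ns^2)$, by reusing queries and computations between consecutive levels. Erginbas et al. split the classes by group tests. Their depth-first algorithm subtracts the terms already found, and its analysis uses the fact that all lexicographically earlier classes have been exhausted. The papers [3, 7] also allow signed coefficients under noncancellation hypotheses, which we do not consider.

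Apart from the stored answers, our algorithm is the naive one of [5], and its correctness proof is the usual minimality argument [1, 4, 5, 6]. The final sum in our query count is the one used in [5] to bound the size of a recursion tree. Keeping track of the satisfied terms of $H$ is also taken from [5], and storing answers in a prefix tree is standard. What we add is the use of (2) to apply that sum directly to the naive algorithm. As a result, the sharper bound needs no correctness argument beyond the one already required for $ns+1$. In particular, the proof involves no recursion, class weights or linear systems, and it does not depend on the order in which the terms are found.
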